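\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\numberwithin{equation}{section}

\title{A short proof that Lipschitz neural networks are dense}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Eckstein's theorem that, on a bounded
set, $L$-Lipschitz functions can be approximated uniformly by $L$-Lipschitz
networks with one hidden layer, whose width does not depend on the function.
The proof averages the function into a sum of cosines and then replaces the
cosine by one fixed network in one variable.
\end{abstract}

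\section{Introduction and main result}

Equip $\R^d$ with an arbitrary norm $\|\cdot\|$, and fix a bounded set
$K\subset\R^d$ and a constant $L>0$. We write $\Lip_{L,K}$ for the functions
$f:\R^d\to\R$ such that $|f(x)-f(y)|\le L\|x-y\|$ whenever $x,y\in K$, and we
put $\|f\|_{\infty,K}:=\sup_K|f|$. Given an activation function
$\varphi:\R\to\R$, a \emph{network of width $m$} is a function
\[
x\mapsto b+\sum_{i=1}^m a_i\,\varphi(w_i\cdot x+c_i),
\qquad a_i,b,c_i\in\R,\quad w_i\in\R^d.
\]
These networks form the set $N^m$, and $\Lip^m_{L,K}:=N^m\cap\Lip_{L,K}$.

For approximation by networks without a constraint we refer to
\cite{leshno,pinkus}. Networks with a Lipschitz constraint on every layer are
treated in \cite{anil} and recently in \cite{goujon,murari}, where density is
obtained by letting the depth grow. The subject of this note is the following
result of Eckstein \cite[Theorem~1]{eckstein}, in which there is one hidden
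layer and the constraint is placed on the network as a whole.

\begin{theorem}\label{thm:main}
Suppose that $\varphi\in C^1(\R)$ is not a polynomial, or that $\varphi$ is
the ReLU $t\mapsto\max\{0,t\}$. Then for every $\varepsilon>0$ there is a
width $m\in\mathbb N$ with
\[
\sup_{f\in\Lip_{L,K}}\ \inf_{f_m\in\Lip^m_{L,K}}\|f-f_m\|_{\infty,K}
\le\varepsilon .
\]
\end{theorem}

The proof in \cite{eckstein}, which is the only earlier one we know, rests on
two theorems about approximating a function of $d$ variables together with its
partial derivatives: one from \cite{pinkus} for $C^1$ activations and one from
\cite{ito} for the ReLU. It then needs a mollification argument for the ReLU,
and the Arzel\`a--Ascoli theorem to make $m$ independent of $f$. The proof
below dispenses with these four ingredients. Its approximant is given by the
formula
\[
f_m(x)=\frac1{1+\varepsilon}\sum_{k\in\{-n,\dots,n\}^d}
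\alpha_k\,\nu(k\cdot x+\theta_k),
\]
where $\nu$ is a network in one variable that is close to the cosine. Only the
amplitudes $\alpha_k$ and phases $\theta_k$ depend on $f$, so the width is the
same for all $f$. From the theory of networks we need nothing for the ReLU.
For $C^1$ activations we need only ordinary uniform approximation on an
interval, whose classical proof is included in the appendix.

The individual devices are known; the contribution is their combination into a
direct proof. Substituting networks for the cosines in a trigonometric
polynomial goes back at least to Hornik, Stinchcombe and White \cite{hsw89},
who also used Fourier methods to approximate derivatives \cite{hsw90}. Chen
and Chen \cite{chen} used Fourier means to treat a compact family of functions
at once. Hsu et al.\ \cite{hsu} pass through trigonometric polynomials to
approximate Lipschitz functions in $L^2$ by ReLU networks without a Lipschitz
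constraint. The extension formula below is McShane's \cite{mcshane}, and
positive trigonometric kernels are a standard means of approximating Lipschitz
functions with control of the constant (see, e.g., \cite{doucha,godefroy}).
Shrinking by a factor close to $1$ to absorb a small excess in the Lipschitz
constant is already used in \cite{eckstein}.

\section{Proof of Theorem \ref{thm:main}}

After a normalization in Subsection~\ref{subsec:scaling}, we approximate $f$
by a sum of cosines in Subsection~\ref{subsec:first} and turn this sum into a
network in Subsection~\ref{subsec:second}. \emph{Periodic} will mean
$2\pi$-periodic in each coordinate.

\subsection{Scaling and normalization}\label{subsec:scaling}

The function $\rho(x):=\min_{k\in\Z^d}\|x-2\pi k\|$ is periodic and
$1$-Lipschitz, and it equals $\|x\|$ near the origin. Let $M:=\max\rho$.

For $\lambda>0$, the map $f\mapsto f(\lambda\,\cdot)/(\lambda L)$ takes
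$\Lip_{L,K}$ onto $\Lip_{1,K/\lambda}$ and $N^m$ onto itself, and it divides
approximation errors by $\lambda L$. Taking $\lambda$ large, we may therefore
assume that $L=1$ and
\begin{equation}\label{eq:small}
\rho(x-y)=\|x-y\|\qquad\text{for all }x,y\in K.
\end{equation}
We may also assume that $K\neq\emptyset$. Since a constant can be absorbed
into $b$, it suffices to approximate those $f\in\Lip_{1,K}$ with $\inf_Kf=0$.
Fix such an $f$ and $\varepsilon>0$.

\subsection{First part: from $f$ to a sum of cosines}\label{subsec:first}

Define
\[
F(x):=\inf_{y\in K}\big(f(y)+\rho(x-y)\big),\qquad x\in\R^d.
\]
Like $\rho$, the function $F$ is periodic and $1$-Lipschitz with values in
$[0,M]$. It agrees with $f$ on $K$: for $x\in K$, every term in the infimum is
at least $f(x)$ by \eqref{eq:small}, and $y=x$ gives equality.

Let $Q:=[-\pi,\pi]^d$, and let $q_n(z):=C_n\prod_{j=1}^d(1+\cos z_j)^n$ be the
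de la Vall\'ee Poussin kernel, with $C_n$ chosen so that $\int_Qq_n=1$. The
continuous function $\prod_j(1+\cos z_j)\ge0$ attains its maximum on $Q$ only
at $0$, so the mass of $q_n$ on $Q$ concentrates at $0$ as $n\to\infty$.
Choose $n$ with $\int_Q\|z\|\,q_n(z)\,dz\le\varepsilon$ and set
\[
p(x):=\int_QF(x-z)\,q_n(z)\,dz=\int_QF(y)\,q_n(x-y)\,dy ,
\]
where the two integrals agree by periodicity.

The first integral is an average of translates of $F$. Hence $p$ is
$1$-Lipschitz, $0\le p\le M$, and $|p-F|\le\varepsilon$ by the choice of $n$.
The second integral shows that $p$, like $q_n$, is a linear combination of the
functions $e^{ik\cdot x}$ with $k\in\Lambda:=\{-n,\dots,n\}^d$. The
coefficients are $(2\pi)^{-d}\int_Qp(x)e^{-ik\cdot x}\,dx$, so their moduli
are at most $M$. Writing them as $\alpha_ke^{i\theta_k}$ and taking real parts
gives
\begin{equation}\label{eq:cosines}
p(x)=\sum_{k\in\Lambda}\alpha_k\cos(k\cdot x+\theta_k),
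\qquad 0\le\alpha_k\le M,\quad|\theta_k|\le\pi .
\end{equation}

\subsection{Second part: from cosines to networks}\label{subsec:second}

The assumption on $\varphi$ is used only in the next lemma.

\begin{lemma}\label{lem:cos}
For all $R,\delta>0$ there is a network $\nu:\R\to\R$ such that $\nu-\cos$
vanishes at $0$ and is $\delta$-Lipschitz on $[-R,R]$.
\end{lemma}

\begin{proof}
Let $\sigma:=\varphi'$, which for the ReLU means
$\sigma:=\mathbf 1_{[0,\infty)}$. There is a finite sum
$s(t)=\sum_ia_i\,\sigma(w_it+c_i)$, with all $w_i\ne0$, such that
$|s+\sin|\le\delta$ on $[-R,R]$. For the ReLU, take a right-continuous step
function close to $-\sin$. Otherwise $\sigma$ is continuous and not a
polynomial, and Lemma~\ref{lem:interval} applies. Now
\[
\nu(t):=1+\int_0^ts(u)\,du
=1+\sum_i\frac{a_i}{w_i}\big(\varphi(w_it+c_i)-\varphi(c_i)\big)
\]
is a network, and $\nu(t)-\cos t=\int_0^t\big(s(u)+\sin u\big)\,du$.
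\end{proof}

Choose $R$ so large that $|k\cdot x|+\pi\le R$ and $|k\cdot v|\le R\|v\|$ for
all $k\in\Lambda$, $x\in K$ and $v\in\R^d$. Take $\nu$ from
Lemma~\ref{lem:cos} with $\delta:=\varepsilon/(|\Lambda|MR)$, and let $m$ be
$|\Lambda|$ times the width of $\nu$. None of $n$, $R$, $\nu$ and $m$ depends
on $f$. Replacing the cosine in \eqref{eq:cosines} by $\nu$ yields a network
of width $m$,
\[
g(x):=\sum_{k\in\Lambda}\alpha_k\,\nu(k\cdot x+\theta_k).
\]

On $K$, each function $x\mapsto(\nu-\cos)(k\cdot x+\theta_k)$ is
$\delta R$-Lipschitz and at most $\delta R$ in absolute value. Since
$\sum_k\alpha_k\,\delta R\le\varepsilon$, it follows that $g-p$ is
$\varepsilon$-Lipschitz on $K$ and $\|g-p\|_{\infty,K}\le\varepsilon$. Thus
$g$ is $(1+\varepsilon)$-Lipschitz on $K$ and
$\|f-g\|_{\infty,K}\le2\varepsilon$. Consequently $f_m:=g/(1+\varepsilon)$
belongs to $\Lip^m_{1,K}$, and as $0\le f\le M$ on $K$,
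\[
\|f-f_m\|_{\infty,K}
=\frac{\|f-g+\varepsilon f\|_{\infty,K}}{1+\varepsilon}
\le(2+M)\,\varepsilon .
\]
Here $\varepsilon$ was arbitrary and $M$ depends only on the norm, which
proves Theorem~\ref{thm:main}.\qed

\appendix

\section{Uniform approximation on an interval}

The next lemma is the one-variable case of the theorem of Leshno, Lin, Pinkus
and Schocken \cite{leshno} for continuous activations. We recall the standard
argument, which can be found in \cite[Section~3]{pinkus}.

\begin{lemma}\label{lem:interval}
If $\sigma:\R\to\R$ is continuous and not a polynomial, then the functions
$t\mapsto\sigma(wt+c)$ with $w\ne0$ and $c\in\R$ span a dense subspace of
$C([-R,R])$ for every $R>0$.
\end{lemma}

\begin{proof}
Let $V$ be the closure of the span. By continuity it also contains the
functions with $w=0$. Let $\eta\in C_c^\infty(\R)$ and $\psi:=\sigma*\eta$,
which is smooth. For all $w,c\in\R$, the function
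\[
t\mapsto\psi(wt+c)=\int\sigma(wt+c-u)\,\eta(u)\,du
\]
lies in $V$, because the Riemann sums converge uniformly on $[-R,R]$.
Difference quotients in $w$ also converge uniformly there, so by induction
$t\mapsto t^j\psi^{(j)}(wt+c)$ lies in $V$ for all $j\ge0$ and $w,c\in\R$.
Setting $w=0$ gives $\psi^{(j)}(c)\,t^j\in V$.

Suppose that $t^j\notin V$ for some $j$. Then $\psi^{(j)}\equiv0$, so
$\sigma*\eta$ is a polynomial of degree less than $j$ for every $\eta$. Letting
$\eta$ run through an approximate identity shows that $\sigma$ is a pointwise
limit of such polynomials. By Lagrange interpolation at $j$ fixed points,
$\sigma$ is then a polynomial itself, contrary to the assumption. Hence $V$
contains all polynomials, and the Weierstrass theorem finishes the proof.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{anil}
C.~Anil, J.~Lucas, and R.~Grosse.
Sorting out Lipschitz function approximation.
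In \emph{International Conference on Machine Learning}, 2019.

\bibitem{chen}
T.~Chen and H.~Chen.
Universal approximation to nonlinear operators by neural networks with
arbitrary activation functions and its application to dynamical systems.
\emph{IEEE Transactions on Neural Networks}, 6:911--917, 1995.

\bibitem{doucha}
M.~Doucha and P.~L. Kaufmann.
Approximation properties in Lipschitz-free spaces over groups.
arXiv:2005.09785, 2020.

\bibitem{eckstein}
S.~Eckstein.
Lipschitz neural networks are dense in the set of all Lipschitz functions.
arXiv:2009.13881, 2020.

\bibitem{godefroy}
G.~Godefroy and N.~J. Kalton.
Lipschitz-free Banach spaces.
\emph{Studia Mathematica}, 159:121--141, 2003.

\bibitem{goujon}
A.~Goujon.
Universality of certifiably 1-Lipschitz ReLU networks.
arXiv:2611.37762, 2026.

\bibitem{hsw89}
K.~Hornik, M.~Stinchcombe, and H.~White.
Multilayer feedforward networks are universal approximators.
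\emph{Neural Networks}, 2:359--366, 1989.

\bibitem{hsw90}
K.~Hornik, M.~Stinchcombe, and H.~White.
Universal approximation of an unknown mapping and its derivatives using
multilayer feedforward networks.
\emph{Neural Networks}, 3:551--560, 1990.

\bibitem{hsu}
D.~Hsu, C.~Sanford, R.~A. Servedio, and E.-V. Vlatakis-Gkaragkounis.
On the approximation power of two-layer networks of random ReLUs.
In \emph{Conference on Learning Theory}, 2021. arXiv:2102.02336.

\bibitem{ito}
Y.~Ito.
Differentiable approximation by means of the Radon transformation and its
applications to neural networks.
\emph{Journal of Computational and Applied Mathematics}, 55:31--50, 1994.

\bibitem{leshno}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can
approximate any function.
\emph{Neural Networks}, 6:861--867, 1993.

\bibitem{mcshane}
E.~J. McShane.
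Extension of range of functions.
\emph{Bulletin of the American Mathematical Society}, 40:837--842, 1934.

\bibitem{murari}
D.~Murari, T.~Furuya, and C.-B. Sch\"onlieb.
Universal approximation by 1-Lipschitz networks: the vector-valued case.
arXiv:2612.03560, 2026.

\bibitem{pinkus}
A.~Pinkus.
Approximation theory of the MLP model in neural networks.
\emph{Acta Numerica}, 8:143--195, 1999.

\end{thebibliography}

\end{document}
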